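\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Quadratic Stability Certificates for Lossless Power Grids, with a Correction at Load Buses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vu and Turitsyn certify the transient stability of a lossless, damped power grid, whose equilibrium line angles are below $\pi/2$, by a quadratic function obtained from a linear matrix inequality. The function is compared with its minimum on the flow-out boundary of a polytope. This paper gives an elementary proof of their central theorem and of its three robust extensions. The quadratic function is used only to keep the trajectory in the polytope. A single identity then shows that every post-fault trajectory staying there converges exponentially, up to a uniform shift of the angles. Neither LaSalle's principle nor positive definiteness of the certificate is needed. For grids without load buses, our statements contain the original ones unchanged. With load buses, the flow-out boundary must include all lines, rather than only those joining generators, and for resiliency it must also account for the fault-on dynamics. Two explicit counterexamples show that the statements fail without these corrections.
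\end{abstract}

\section{Introduction}

\subsection{Motivation}

A transient stability certificate guarantees, without simulation, that a disturbed grid returns to its operating point. The certificates of Vu and Turitsyn \cite{VT} are attractive because one matrix $P$, computed from a linear matrix inequality (LMI), serves for many operating points and many faults. Their central result \cite[Theorem 1]{VT} concerns the polytope $\cP$ in which no line angle exceeds $\pi/2$ in magnitude. It states that the part of $\cP$ where $V(x)=x^TPx$ lies below its minimum on the flow-out boundary is invariant and is attracted to the equilibrium. Their Theorems 2--4, on uncertain injections and line faults, build on it.

The original proof asks $V$ to deliver both invariance and convergence, and $V$ is poorly suited to the second task. Because of the rotational symmetry of the grid, the LMI can never hold strictly. One therefore has to apply LaSalle's principle, determine the invariant part of $\{\dot V=0\}$ for a matrix $P$ known only through the LMI, and rule out limit points on the boundary of $\cP$. The last two steps are only outlined in \cite{VT}.

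\subsection{Novelty}

We avoid these steps by separating the two tasks. For a connected lossless grid with positive damping and equilibrium line angles below $\pi/2$, the proof consists of two lemmas.

The first is a confinement lemma. One estimate of $\dot V$, followed by a look at the first possible exit time, keeps the trajectory in $\cP$. It covers the fault-on and post-fault stages together. It replaces the general Lur'e lemma of \cite{VT}, the repetition of that computation for faults, and the two decompositions of the boundary of the certified set.

The second lemma says that confinement alone implies convergence. We multiply the swing equation by a combination of angle and velocity and read off the result. The matrix $P$ does not occur, so no limit sets, zero sets of $\dot V$ or boundary equilibria have to be examined.

Each of the four theorems then takes a few lines. They also become stronger: $P$ need only be symmetric, and convergence is exponential, at a rate that is uniform over equilibria with a common angle bound.

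One definition has to be corrected. In \cite{VT} the flow-out boundary is formed only from lines joining two generators. If there are no load buses, this is every line, and we prove the theorems with the original thresholds. If there are load buses, Theorem 1 of \cite{VT} is false under this literal definition, in both its invariance and its convergence claims (Section \ref{sec.exA}). We prove it with the same flow-out condition imposed on every line. When a tripped line ends at a load, the flow-out points of the fault-on dynamics must be counted too (Section \ref{sec.exB}).

\subsection{Relevant Work}

The certificates, the matrix inequalities and the fault-on bound $\dot V\le1/\mu$ are due to \cite{VT}. The flow-out boundary comes from \cite{LFF}, where convergence is also obtained from LaSalle's principle. Related certificates appear in \cite{CCT,ALVT}. The latter paper notes that a disturbance may defeat the flow-in part of the boundary. The link between such constructions and Nagumo's invariance theorem is pointed out in \cite{SJB}. The recent energy certificate of \cite{Chertkov} again argues through the largest invariant set.

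Our tools are classical. Centering a sector is the loop transformation of absolute stability theory \cite{Khalil}, and exit-time arguments are standard. Adding a position--velocity cross term to the energy is a familiar way to prove decay for damped second-order equations; see, e.g., \cite{HZ}. The resulting function has the Lur'e--Postnikov form used in \cite{HC,LFF}. The closest precedent we know for our convergence lemma is \cite{WDM}, which uses cross terms in place of LaSalle's principle to prove local exponential convergence of grids under distributed integral control. What we add is the observation that this device relieves the certificates of \cite{VT} of their entire convergence analysis, together with the correction at load buses. No result of the cited papers is assumed in the proofs.

Sections \ref{sec.model} and \ref{sec.problems} describe the model and the problems. Section \ref{sec.cert} states the lemmas and the certificates, and Section \ref{sec.ex} gives the counterexamples. The two lemmas are proved in the Appendix.

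\section{Network Model}
\label{sec.model}

We use the structure-preserving model of \cite{BH}. The grid is a finite connected graph with generator buses $\cG$, load buses $\cL$ and lines $\cE$. The bus angles obey
\begin{equation}
\label{eq.model}
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{j:\{k,j\}\in\cE}a_{kj}\sin(\delta_k-\delta_j)=p_k .
\end{equation}
Here $d_k>0$, $a_{kj}=a_{jk}>0$, and the injections $p_k$ are constant. The inertia $m_k$ is positive at generators and zero at loads. Orient each line $e=\{k,j\}$ and write $\delta_e=\delta_k-\delta_j$. Let $E$ be the incidence matrix, so that $(E\delta)_e=\delta_e$. Put $M=\mathrm{diag}(m_k)$, $D=\mathrm{diag}(d_k)$ and $S=\mathrm{diag}(a_e)$. Norms are Euclidean.

\textbf{Assumption:} For a fixed $\gamma\in[0,\pi/2)$, the system \eqref{eq.model} has an equilibrium $\delta^*$ in
\[
\Delta(\gamma)=\{\delta^*:\ |\delta^*_e|\le\gamma\ \text{ for all } e\in\cE\}.
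\]

As in \cite{VT}, the vectors $\delta^*+c\mathbf 1$, $c\in\mathbb R$, represent the same operating point. \emph{Convergence to $\delta^*$} means that the angles tend to one of them and the generator speeds tend to zero.

\section{Robust Stability and Resiliency Problems}
\label{sec.problems}

The basic problem is to certify convergence from a given fault-cleared state. Two robust versions are posed in \cite{VT}.
\begin{itemize}
\item[(\textbf{P1})] Certify convergence when $\delta^*$ is known only to lie in a given set.
\item[(\textbf{P2})] Certify convergence after an unknown line is tripped and then reclosed at time $\tau$.
\end{itemize}

Let $\xi=(\delta_\cG,\dot\delta_\cG,\delta_\cL)$ be the state, $\xi^*=(\delta^*_\cG,0,\delta^*_\cL)$, and
\begin{gather*}
x=\xi-\xi^*,\qquad \theta=\delta-\delta^*,\qquad y=E\theta,\\
F=(\sin\delta_e-\sin\delta_e^*)_{e\in\cE}.
\end{gather*}
We label the stages of a contingency by a vector $b\in\mathbb R^{\cE}$. While line $f$ is tripped, $b$ is the coordinate vector of $f$ and $\sigma=\sin\delta_f$. In the post-fault stage, $b=0$ and $\sigma=0$. In both stages,
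\begin{equation}
\label{eq.second}
M\ddot\theta+D\dot\theta+E^TS(F-\sigma b)=0 .
\end{equation}
Equivalently,
\begin{equation}
\label{eq.state}
\dot x=Ax-B(F-\sigma b),\qquad y=Cx,
\end{equation}
where $E=[E_\cG\ \ E_\cL]$, $C=[E_\cG\ \ 0\ \ E_\cL]$, and
\[
A=\begin{bmatrix}0&I&0\\0&-M_\cG^{-1}D_\cG&0\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\M_\cG^{-1}E_\cG^TS\\D_\cL^{-1}E_\cL^TS\end{bmatrix}.
\]
These are the matrices of \cite{VT}. The vector field is smooth and globally Lipschitz, so solutions exist for all time. Since $E\mathbf 1=0$, summing the rows of \eqref{eq.second} shows that
\begin{equation}
\label{eq.ell}
\ell(x)=\mathbf 1^T(M\dot\theta+D\theta)
\end{equation}
is conserved in both stages.

\section{Quadratic Stability and Resiliency Certificates}
\label{sec.cert}

\subsection{Bounds for the Nonlinear Couplings}

Let $\cP=\{x:|\delta_e|\le\pi/2\text{ for all }e\in\cE\}$ and
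\[
g=\frac{1-\sin\gamma}{\pi/2-\gamma},\qquad
\kappa=\frac{1+g}2,\qquad \rho=\frac{1-g}2 .
\]
We have $F_e=q_ey_e$ with $q_e=\int_0^1\cos((1-s)\delta_e^*+s\delta_e)\,ds$. The cosine is even and decreases on $[0,\pi/2]$. Hence, on $\cP$,
\begin{equation}
\label{eq.slope}
1\ge q_e\ge\int_0^1\cos\big((1-s)\gamma+s\pi/2\big)\,ds=g>0 .
\end{equation}

\subsection{Confinement and Convergence}

For a symmetric matrix $P$, put $V(x)=x^TPx$, $\bar A=A-\kappa BC$, and
\[
\Lambda(P)=\bar A^TP+P\bar A+PBB^TP+\rho^2C^TC .
\]
The LMI of \cite{VT} is the Schur complement form of $\Lambda(P)\le0$.

The \emph{flow-out boundary} $\partial\cP_b^{out}$ of stage $b$ is the set of $x\in\cP$ at which some line $e\in\cE$ satisfies
\begin{equation}
\label{eq.out}
|\delta_e|=\pi/2\quad\text{and}\quad\delta_e\dot\delta_e\ge0,
\end{equation}
with $\dot\delta_e$ given by \eqref{eq.state}. Let $V_{\min}^b$ be the infimum of $V$ on this set, with $\inf\emptyset=+\infty$. We write $V_{\min}=V_{\min}^0$ for the post-fault value.

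\begin{lemma}[Confinement]
\label{lem.conf}
\emph{Fix a stage $b$. Let $P$ be symmetric, let $\mu>0$, and suppose that
\begin{equation}
\label{eq.lmi}
\Lambda(P)+\mu PBbb^TB^TP\le0 .
\end{equation}
If $x(0)\in\cP$ and $V(x(0))+|b|\tau/\mu<V^b_{\min}$, then for $0\le t\le\tau$ the solution of \eqref{eq.state} satisfies}
\[
x(t)\in\cP,\qquad V(x(t))\le V(x(0))+|b|t/\mu .
\]
\end{lemma}

\emph{Proof:} Given in Appendix \ref{app.conf}. $\square$

\begin{lemma}[Convergence]
\label{lem.conv}
\emph{Every post-fault trajectory that stays in $\cP$ for all $t\ge0$ converges exponentially to $\delta^*$. The limiting angles are $\delta^*+c\mathbf 1$ with $c=\ell(x(0))/\sum_kd_k$. The rate can be chosen to depend only on $M,D,S,E$ and $\gamma$.}
\end{lemma}

\emph{Proof:} Given in Appendix \ref{app.conv}. $\square$

\subsection{Transient Stability Certificate}

The theorems are numbered as in \cite{VT}. All of them use the flow-out boundary \eqref{eq.out}, taken over every line.

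\begin{theorem}
\label{thm.main}
\emph{Let $\delta^*\in\Delta(\gamma)$, and let $P$ be symmetric with $\Lambda(P)\le0$. Every post-fault trajectory starting in
\[
\cR=\{x\in\cP:\ V(x)<V_{\min}\}
\]
remains in $\cR$ and converges exponentially to $\delta^*$.}
\end{theorem}

\emph{Proof:} Lemma \ref{lem.conf}, with $b=0$ and arbitrary $\tau$, keeps the trajectory in $\cR$. Lemma \ref{lem.conv} gives the convergence. $\square$

\begin{remark}
For a known equilibrium, \cite{VT} also allows $g$ to be computed from $\max_e|\delta_e^*|$. This is the case $\gamma=\max_e|\delta_e^*|$.
\end{remark}

\subsection{Robust Stability under Uncertain Injections}

Each $\delta^*\in\Delta(\gamma)$ determines its injections through \eqref{eq.model}, while $\Lambda(P)$ is the same for all of them. This yields the certificate for (\textbf{P1}).

\begin{theorem}
\emph{Let $P$ be symmetric with $\Lambda(P)\le0$, and let $\Delta\subseteq\Delta(\gamma)$. Let $\xi_0$ be a state whose line angles lie in $[-\pi/2,\pi/2]$. Suppose that
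\begin{equation}
\label{eq.robust}
\xi_0^TP\xi_0<\inf\big(\xi^TP\xi-2\xi^{*T}P(\xi-\xi_0)\big),
\end{equation}
where the infimum is over $\delta^*\in\Delta$ and over the states $\xi$ on the corresponding post-fault flow-out boundary. Then, for each $\delta^*\in\Delta$, the post-fault trajectory from $\xi_0$ converges exponentially to $\delta^*$.}
\end{theorem}

\emph{Proof:} Fix $\delta^*\in\Delta$. The expression under the infimum, minus $\xi_0^TP\xi_0$, equals $V(\xi-\xi^*)-V(\xi_0-\xi^*)$. So \eqref{eq.robust} gives $\xi_0-\xi^*\in\cR$, and Theorem \ref{thm.main} applies. $\square$

\begin{remark}
The statement in \cite{VT} has $\Delta=\Delta(\gamma)$. Allowing a subset lets one fix a reference for the angles, for example by requiring $\ell(\xi_0-\xi^*)=0$.
\end{remark}

\subsection{Robust Resiliency under Line Faults}

For a line $f$ with coordinate vector $b$, put
\[
V_f=\min\{V_{\min},V^b_{\min}\}.
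\]
If $f$ joins two generators, tripping it changes only accelerations. Condition \eqref{eq.out} is then the same in both stages, and $V_f=V_{\min}$.

\begin{theorem}
\label{thm.fault}
\emph{Let $\delta^*\in\Delta(\gamma)$. Let a symmetric $P$ and $\mu>0$ satisfy \eqref{eq.lmi} for the line $f$. Suppose that the grid starts at $\xi^*$, and that $f$ is tripped at time $0$ and reclosed at time $\tau<\mu V_f$. Then $x(\tau)\in\cR$, and the post-fault state converges exponentially to $\xi^*$.}
\end{theorem}

\emph{Proof:} Lemma \ref{lem.conf} with $x(0)=0$ gives $x(\tau)\in\cP$ and $V(x(\tau))\le\tau/\mu<V_{\min}$. Since \eqref{eq.lmi} implies $\Lambda(P)\le0$, Theorem \ref{thm.main} applies. The limit is not shifted, because $\ell=0$ throughout. $\square$

\begin{theorem}
\emph{Let $\delta^*\in\Delta(\gamma)$, and let a symmetric $P$ and $\mu>0$ satisfy
\[
\Lambda(P)+\mu PBB^TP\le0 .
\]
If $\tau<\mu\min_{f\in\cE}V_f$, the conclusion of Theorem \ref{thm.fault} holds whichever line is tripped.}
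\end{theorem}

\emph{Proof:} Since $bb^T\le I$, inequality \eqref{eq.lmi} holds for every line. $\square$

\begin{remark}
If the fault starts from another state $x(0)\in\cP$, such as a different pre-fault equilibrium, the proof of Theorem \ref{thm.fault} gives convergence to $\delta^*$ whenever $\tau<\mu\big(V_f-V(x(0))\big)$.
\end{remark}

\section{Illustrations}
\label{sec.ex}

The two examples below justify our definition of the flow-out boundary. The proofs of the theorems do not depend on them.

\subsection{4-Bus System: Lines at Loads Cannot Be Omitted}
\label{sec.exA}

Take the path $1$--$2$--$3$--$4$, with a load at bus $3$ and generators of unit inertia at the other buses. Let $a_e=1$, $p_k=0$, $\delta^*=0$, $d_1=d_2=d_3=10^4$ and $d_4=10$. Fix any $\gamma\in[0,\pi/2)$, and define a positive definite $P$ by
\[
V=\kappa\Big[d_3\theta_3^2+\sum_{k\in\cG}\big((d_k-1)\theta_k^2+(\theta_k+\dot\theta_k)^2\big)\Big].
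\]

To check that $\Lambda(P)\le0$, treat $F\in\mathbb R^3$ as a free vector. Let $v\in\mathbb R^4$ be the angular velocities given by $\dot x=Ax-BF$. Differentiating $V$, and using $D-M\ge9I$, $|Ev|^2\le4|v|^2$ and $\kappa\le1$, we get
\begin{align*}
&2x^TP(Ax-BF)\\
&\quad=-2\kappa\big[v^T(D-M)v+(Ev)^TF+y^TF\big]\\
&\quad\le(4\kappa^2-18\kappa)|v|^2+|F|^2-2\kappa y^TF\\
&\quad\le|F-\kappa y|^2-\kappa^2|y|^2 .
\end{align*}
The choice $F=\kappa y-B^TPx$ gives $x^T\Lambda(P)x\le(\rho^2-\kappa^2)|y|^2\le0$.

The only line joining generators is $\{1,2\}$. When $|\delta_1-\delta_2|=\pi/2$, we have $V\ge9999\,\kappa\pi^2/8>1200\,\kappa\pi^2$. Let $x(0)$ have $\dot\delta_4=20\pi$ and all other entries zero. Then $x(0)\in\cP$ and $V(x(0))=400\,\kappa\pi^2$. A threshold computed from $\{1,2\}$ alone therefore certifies this state.

Each line carries a flow of magnitude at most $1$, so \eqref{eq.model} gives, for $t\ge0$,
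\[
|\dot\delta_k|\le2\cdot10^{-4}\ \ (k\le3),\qquad |\dot\delta_4-20\pi e^{-10t}|\le0.1 .
\]
At $t=1$, the three generator speeds and the numbers $\delta_2-\delta_1$, $\delta_3-\delta_2$ and $\delta_4-\delta_3-2\pi$ are thus all below $0.11$ in magnitude. At that time the energy
\[
H=\tfrac12\dot\delta^TM\dot\delta+\sum_{e\in\cE}(1-\cos\delta_e)
\]
is less than $0.04$, and $\dot H=-\dot\delta^TD\dot\delta\le0$. A return to $\delta_4-\delta_3=\pi$ would require $H\ge2$. Hence $\delta_4-\delta_3>\pi$ for all $t\ge1$. Generator $4$ has slipped a pole: the trajectory leaves $\cP$ and does not converge to $\delta^*$.

\subsection{2-Bus System: The Fault-on Boundary Cannot Be Omitted}
\label{sec.exB}

Take two load buses with $d_1=d_2=2$ and $p_1=-p_2=1/2$, joined by a line $f$ with $a_f=1$. Let $\delta_f^*=\gamma=\pi/6$. Here $A=0$ and $B=C^T/2$. For $P=I$ and $\mu=1$, the left side of \eqref{eq.lmi} is $(1/2+\rho^2-\kappa)C^TC$. It is negative semidefinite, since $g=3/(2\pi)$ gives $\kappa>0.7$ and $\rho<0.3$.

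The post-fault equation $\dot\delta_f=1/2-\sin\delta_f$ points strictly inward at $\pm\pi/2$. So $V_{\min}=+\infty$, and the condition $\tau<\mu V_{\min}$ would accept every clearing time. During the fault, however, $\dot\delta_f=1/2$. Reclosing at $\tau=4\pi/3$ leaves the grid at the other equilibrium $\delta_f=5\pi/6$, where it remains. Thus $V_f$ cannot in general be replaced by $V_{\min}$ in Theorem \ref{thm.fault}.

\section{Conclusions and Path Forward}

Once the flow-out boundary accounts for load buses, the four certificates of \cite{VT} follow from one confinement estimate and one identity for the swing equation. Lemma \ref{lem.conv} does not refer to the certificate. Any other method that confines trajectories of \eqref{eq.model} to $\cP$, whether quadratic or not, therefore certifies exponential convergence as well. The identity does rely on the potential structure of lossless flows, and we leave open what should replace it for lossy lines or higher-order generator models.

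\section{Appendix}

\subsection{Proof of Lemma \ref{lem.conf}}
\label{app.conf}

Put $z=B^TPx$ and $u=F-\kappa y$, so that $\dot x=\bar Ax-Bu+\sigma Bb$. On $\cP$, \eqref{eq.slope} gives $|u|\le\rho|y|$. By \eqref{eq.lmi} and $|\sigma|\le1$, we have on $\cP$
\begin{align*}
\dot V&=x^T(\bar A^TP+P\bar A)x-2z^Tu+2\sigma b^Tz\\
&\le-\big(|z|^2+2z^Tu+\rho^2|y|^2\big)+\big(2\sigma b^Tz-\mu(b^Tz)^2\big)\\
&\le-|z+u|^2+|b|/\mu\ \le\ |b|/\mu .
\end{align*}

Since $\cP$ is closed, there is a largest $T\in[0,\tau]$ with $x([0,T])\subset\cP$. Integration gives the asserted bound on $V$ up to time $T$. In particular $V(x(T))<V_{\min}^b$, so $x(T)\notin\partial\cP_b^{out}$. At time $T$, each line therefore has $|\delta_e|<\pi/2$ or $\delta_e\dot\delta_e<0$. In either case the solution of stage $b$ has $|\delta_e|<\pi/2$ just after $T$. By maximality, $T=\tau$. $\square$

\subsection{Proof of Lemma \ref{lem.conv}}
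\label{app.conv}

Replace $\delta^*$ by $\delta^*+c\mathbf 1$. This leaves $y$ and $F$ unchanged and makes the conserved quantity \eqref{eq.ell} zero. Choose $h>0$ with $hD\ge2M$. The scalar product of \eqref{eq.second}, for $b=0$, with $\theta+h\dot\theta$ is the identity
\begin{equation}
\label{eq.identity}
\dot Z=-\dot\theta^T(hD-M)\dot\theta-y^TSF,
\end{equation}
where
\begin{align*}
Z&=\tfrac12\theta^TD\theta+\theta^TM\dot\theta+\tfrac h2\dot\theta^TM\dot\theta+hU,\\
U&=\sum_{e\in\cE}a_e\int_{\delta_e^*}^{\delta_e}(\sin s-\sin\delta_e^*)\,ds .
\end{align*}
The first three terms of $Z$ form a positive definite quadratic form in $x$, because $hd_k>m_k$. On $\cP$, \eqref{eq.slope} gives $0\le U\le\frac12y^TSy$. Hence $c_1|x|^2\le Z\le c_2|x|^2$ on $\cP$, for some $c_1,c_2>0$.

By \eqref{eq.identity} and \eqref{eq.slope},
\[
-\dot Z\ge\dot\theta^TM\dot\theta+g\,y^TSy .
\]
The right side is a nonnegative quadratic form in $x$. Since the graph is connected, it vanishes only at uniform shifts of the angles with zero generator speeds. It is therefore at least $c_3|x|^2$ on the subspace $\ell(x)=0$, for some $c_3>0$. Thus $\dot Z\le-(c_3/c_2)Z$, and
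\[
|x(t)|^2\le\frac{c_2}{c_1}\,e^{-c_3t/c_2}\,|x(0)|^2 .
\]
The constants $c_1,c_2,c_3$ come from quadratic forms that involve only $M,D,S,E$ and $g$. $\square$

\begin{thebibliography}{99}

\bibitem{VT}
T.~L. Vu and K.~Turitsyn, ``A framework for robust assessment of power grid stability and resiliency,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~3, pp. 1165--1177, 2017; arXiv:1504.04684.

\bibitem{LFF}
T.~L. Vu and K.~Turitsyn, ``Lyapunov functions family approach to transient stability assessment,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~2, pp. 1269--1277, 2016.

\bibitem{CCT}
T.~L. Vu, S.~M. Al~Araifi, M.~S. El~Moursi, and K.~Turitsyn, ``Toward simulation-free estimation of critical clearing time,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~6, 2016; arXiv:1506.07152.

\bibitem{ALVT}
L.~Aolaritei, D.~Lee, T.~L. Vu, and K.~Turitsyn, ``A robustness measure of transient stability under operational constraints in power systems,'' arXiv:1803.02896, 2018.

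\bibitem{SJB}
K.~D. Smith, S.~Jafarpour, and F.~Bullo, ``Transient stability of droop-controlled inverter networks with operating constraints,'' arXiv:1907.05532, 2019.

\bibitem{Chertkov}
M.~Chertkov, ``When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability,'' arXiv:2609.27989, 2026.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{HZ}
A.~Haraux and E.~Zuazua, ``Decay estimates for some semilinear damped hyperbolic problems,'' \emph{Arch. Rational Mech. Anal.}, vol.~100, pp. 191--206, 1988.

\bibitem{HC}
D.~J. Hill and C.~N. Chong, ``Lyapunov functions of Lur'e-Postnikov form for structure preserving models of power systems,'' \emph{Automatica}, vol.~25, no.~3, pp. 453--460, 1989.

\bibitem{WDM}
E.~Weitenberg, C.~De~Persis, and N.~Monshizadeh, ``Exponential convergence under distributed averaging integral frequency control,'' \emph{Automatica}, vol.~98, 2018; arXiv:1608.03798.

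\bibitem{BH}
A.~R. Bergen and D.~J. Hill, ``A structure preserving model for power system stability analysis,'' \emph{IEEE Trans. Power App. Syst.}, vol. PAS-100, no.~1, pp. 25--35, 1981.

\end{thebibliography}
\end{document}
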